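# A Unified Scaling Law for Straight-Through Training of Compressed Random-Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that a model with $N$ parameters, trained in a compressed format $R$, has a loss governed by $\rho(R)N$, and that the capacity $\rho(R)$ is set by the format's Gaussian mean squared error (GMSE). We derive such a law from the training dynamics in a solvable model. The task is power-law random-feature regression with exponents $a,b>1$ and $|a-b|<1$. The weights lie in any fixed finite block format. Training is the label-noise diffusion model of straight-through SGD with weight decay, at stationarity.

With latent weights calibrated to unit RMS, tuned weight decay and vanishing learning rate, the excess loss is
$$(A+o(1))\,(\rho(R)N)^{-\alpha},\qquad \alpha=\frac{2(b-1)}{a+1}.$$
Here $A$ depends only on the task and $\rho(R)$ only on the format. The exponent is smaller than the dense one, and no choice of scale, weight decay or constant learning rate improves it. The capacity is explicit and is governed by the mean squared *jump between neighbouring codewords*. It can rank formats in the opposite order to GMSE: among fine lattice quantizers of equal rate, the cubic lattice has the largest capacity.

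## 1 Introduction

Scaling laws predict the loss of a model from its parameter count $N$ and its data size $D$. When weights are quantized or pruned during training, the format $R$ becomes a third variable. Building on [2, 3], Panferov et al. [1] fit
$$\mathrm{Loss}(N,D)\approx E+A(\rho(R)N)^{-\alpha}+BD^{-\beta}\tag{1}$$
across scalar, sparse and vector-quantized formats, and find that GMSE predicts $\rho(R)$ well. Their supporting theorem bounds gradient norms and does not imply (1). To our knowledge, no law of this form has been derived for the algorithm that trains these models, the straight-through estimator (STE).

**Contributions.** We answer two questions for power-law regression with finite weight formats, at the stationary state of the label-noise diffusion (Assumptions 1–3).

**Q1: Does straight-through training obey one law for all formats?** Yes. Optimized over scale, weight decay and constant learning rate, the excess loss is $N^{-\alpha}+D^{-\beta}$ up to logarithms (Theorem 2). Here $D\ge N^{\Omega(1)}$ counts samples per relaxation time. All formats share both exponents, but $\alpha$ is not the dense exponent.

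**Q2: Which property of a format is its capacity?** For calibrated training at vanishing learning rate we find the leading constant (Theorem 1). The format enters only through $\rho(R)N$, where
$$\rho(R)=\frac{\text{average slope of the quantizer}}{\text{root mean squared jump between neighbouring codewords}}.$$
Both averages are Gaussian and involve nothing about the task.

**Practical Implications.** In this model, GMSE is a valid guide among fine uniform grids. It can mislead across families. At equal high rate, $E_8$ has 14% less GMSE than scalar quantization and 29% less capacity. Lattices that approach the Shannon bound have vanishing relative capacity (Theorem 3).

## 2 Preliminaries

**Power-Law Regression.** We use the sketched model of [4].

**Assumption 1 (Task).** Inputs are $x\sim\mathcal N(0,\Lambda)$ with $\Lambda=\mathrm{diag}(\Lambda_j)_{j\ge1}$ and $\Lambda_j=j^{-a}$. Labels are $\langle w,x\rangle$ plus independent noise of variance $\sigma^2>0$. The $w_j\sim\mathcal N(0,j^{a-b})$ are independent, $a,b>1$, and $|a-b|<1$.

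Let $S\in\mathbb R^{N\times\infty}$ have independent standard Gaussian entries. Weights $q\in\mathbb R^N$ at scale $s>0$ predict $\frac sN\langle q,Sx\rangle$. Their loss is $\sigma^2+|Xq-y|^2$, where
$$X=\tfrac sN\Lambda^{1/2}S^\top,\qquad y=\Lambda^{1/2}w,\qquad H=X^\top X.$$

**Compressed Representations.** Weights are split into $N/d$ blocks of size $d$.

**Assumption 2 (Format).** The format $R$ is a finite set $\mathcal C\subset\mathbb R^d$ with $|\mathcal C|\ge2$ and offsets $o_c$, independent of $N$. On each block, $Q(\theta)$ is the maximizer in
$$\Phi(\theta)=\max_{c\in\mathcal C}\big(\langle c,\theta\rangle-o_c\big),$$
so $Q=\nabla\Phi$ almost everywhere. Every codeword is selected on a set with nonempty interior.

The choice $o_c=|c|^2/2$ is nearest-codeword rounding. This covers INT and FP grids, vector quantizers and N:M sparse-quantized blocks. Other offsets give every nondecreasing scalar step function with finitely many steps, including threshold pruning followed by rounding. For a standard Gaussian $g\in\mathbb R^d$, set $\mathrm{GMSE}(R)=\mathbb E|g-Q(g)|^2/d$.

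**Capacity.** A *wall* is a facet shared by the cells of two codewords $c,c'$. Let $\mu_{cc'}$ be the integral of the standard Gaussian density over it. Summing over walls, define
$$\kappa=\frac1d\sum\mu_{cc'}|c-c'|,\qquad J=\frac{\sum\mu_{cc'}|c-c'|^3}{\sum\mu_{cc'}|c-c'|},\qquad \rho(R)=\frac{\kappa}{\sqrt J}.\tag{2}$$
Gaussian integration by parts gives $\kappa=\mathbb E\langle g,Q(g)\rangle/d$. This $\rho$ compares formats with one another and can exceed one.

## 3 Theoretical Analysis

STE evaluates the gradient at $Q(\theta)$ and applies it to the latent weights:
$$\theta\leftarrow\theta-\eta\big(\nabla\ell(Q(\theta))+\lambda\theta\big).$$
Here $\ell$ is half the squared error on a fresh sample. Label noise contributes covariance $\sigma^2H$ to the gradient. The diffusion model keeps this contribution and drops the part proportional to the excess loss.

**Assumption 3 (Training).** With $\lambda>0$ and $T=\eta\sigma^2/2$, the latent weights follow the stationary law $\pi$ of
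$$d\theta=-\big[X^\top(XQ(\theta)-y)+\lambda\theta\big]dt+\sqrt{2T}\,H^{1/2}dW_t.\tag{3}$$

Write
$$\mathcal L(s,\lambda,T)=\mathbb E_{S,w}\,\mathbb E_\pi|XQ(\theta)-y|^2,$$
and let $\mathcal L(s,\lambda,0)$ be its limit as $T\downarrow0$. Since $Q$ is monotone, two solutions driven by the same noise contract at rate $\lambda$ in the $H^{-1}$ norm. One relaxation time $1/\lambda$ uses $\sigma^2/(2T\lambda)$ samples, which is our measure of data.

We parametrize weight decay by an integer $k$, roughly the number of learned modes:
$$\delta=k^{-a},\qquad s^2=\frac1{\kappa^2}\sum_j j^{a-b}\Big(\frac{\Lambda_j}{\Lambda_j+\delta}\Big)^2,\qquad \lambda=\frac{\kappa\delta s^2}{N}.\tag{4}$$
This scale calibrates the latent weights to asymptotically unit RMS. Define
$$A_1=\int_0^\infty\!\frac{x^{2a-b}\,dx}{(1+x^a)^2},\qquad A_2=\frac{\zeta(a)}6\int_0^\infty\!\frac{x^{a-b}\,dx}{(1+x^a)^2}\int_0^\infty\!\frac{dx}{1+x^a}.$$

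**Theorem 1 (Sharp law).** *Let Assumptions 1–3 hold. Fix $\varepsilon_0>0$, let $N^{\varepsilon_0}\le k\le N^{1-\varepsilon_0}$, and choose $s,\lambda$ by (4). As $N\to\infty$:*

*(i) At vanishing learning rate,*
$$\mathcal L(s,\lambda,0)=(1+o(1))\Big[A_1k^{1-b}+\frac{A_2\,k^{a-b+2}}{(\rho(R)N)^2}\Big].$$

*(ii) If $k/N\ll T\ll N/k$ and $D=\sigma^2/(2T\lambda)$, then*
$$\mathcal L(s,\lambda,T)=(1+o(1))\Big[A_1k^{1-b}+\frac{\zeta(a)\sigma^2k^a}{2D}\Big].$$

For small $\varepsilon_0$, minimizing (i) over $k$ gives
$$\min_k\mathcal L(s,\lambda,0)=(A+o(1))\,(\rho(R)N)^{-\alpha},\qquad\alpha=\frac{2(b-1)}{a+1},\tag{5}$$
where
$$A=\frac{(a+1)A_1}{a-b+2}\Big(\frac{(a-b+2)A_2}{(b-1)A_1}\Big)^{\alpha/2}.$$

**Theorem 2 (All hyperparameters).** *Let Assumptions 1–3 hold, fix $\varepsilon_0>0$, and set $\beta=(b-1)/(a+b-1)$. There is a constant $C$ such that, for large $N$ and all $D\ge N^{\varepsilon_0}$,*
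$$\frac{N^{-\alpha}+D^{-\beta}}{(\log N)^{C}}\ \le\inf_{\substack{s,\lambda,T>0\\ \sigma^2/(2T\lambda)\le D}}\mathcal L(s,\lambda,T)\ \le\ (\log N)^C\big(N^{-\alpha}+D^{-\beta}\big).$$

**Discussion.** The first term in Theorem 1 is the bias of ridge regression. At vanishing learning rate, fitting $k$ modes pins of order $k$ blocks to walls, where they keep switching between two codewords. Each pinned block contributes variance $J/6$ on average, and the remaining blocks contribute none. This is why jump size takes the place of rounding error. In regime (ii), gradient noise dominates and the format drops out, consistent with the format-free data term of (1). The proofs are in the Appendix.

## 4 Findings

### 4.1 Finding 1: STE Lies Strictly Between Noise Injection and Dense Training

The best dense model has excess loss of order $N^{-(b-1)}$ [4].

For noise injection, use the predictor $\langle v,Sx\rangle$ and perturb each real weight independently with variance $\nu|v|^2/N$, for fixed $\nu>0$. This adds $\Theta(|v|^2)$ to the loss. Let $k=\lfloor N^{1/a}\rfloor$, and let $P$ project onto the first $k$ modes. The choice $v=SPw/N$ has expected excess loss $O(k^{1-b})$. Conversely, with high probability $|v|^2\ge|PS^\top v|^2/(CN)$ for all $v$, and $\Lambda_j\ge1/N$ for $j\le k$. Every $v$ therefore has excess loss at least $|Pw|^2/(CN)\asymp k^{1-b}$.

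| Training | Parameter exponent |
|---|---|
| Noise injection | $(b-1)/a$ |
| Stationary STE, any fixed finite format | $2(b-1)/(a+1)$ |
| Dense | $b-1$ |

The STE exponent is the harmonic mean of the other two.

### 4.2 Finding 2: The Relation Between Capacity and GMSE Depends on the Family

Let $\varphi$ be the standard normal density. For a scalar format with thresholds $t_l$ and jumps $\Delta_l$, formula (2) reads
$$\rho^2=\frac{\big(\sum_l\varphi(t_l)\Delta_l\big)^3}{\sum_l\varphi(t_l)\Delta_l^3}.$$
In the following limits, a grid of step $\Delta$ has range $1/\Delta$.

- **Uniform grids.** As $\Delta\to0$, we get $\rho^{-2}\sim\Delta^2\sim12\,\mathrm{GMSE}$.
- **Pruning.** Zero the weights below $t$ and round the rest. Letting $\Delta\to0$ and then $t\to0$ gives $\rho^{-2}\sim2\varphi(0)t^3\sim3\,\mathrm{GMSE}$. At equal small GMSE, pruning has twice the capacity of uniform rounding.
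- **Composition.** If $t\to0$ and $t$ is a multiple of $\Delta$, then $\rho^{-2}\sim2\varphi(0)t^3+\Delta^2$. The inverse squared capacities add.

## 5 Application: Comparing Vector Quantizers

Let $L\subset\mathbb R^d$ be a lattice of covolume one, with Voronoi cell $V$. Each facet of $V$ bisects a lattice vector $v$. Let $\omega_v$ be $|v|/2$ times the area of that facet, and set
$$J_L=\frac1d\sum_v\omega_v|v|^2,\qquad G_L=\frac1d\int_V|x|^2dx.$$

Round to the points of $\Delta L$ in the ball of radius $1/\Delta$. As $\Delta\to0$, Riemann sums give
$$\rho\sim\frac1{\Delta\sqrt{J_L}},\qquad \mathrm{GMSE}\sim\Delta^2G_L.$$
The entropy per weight is $\log(\sqrt{2\pi e}/\Delta)+o(1)$ for every $L$, so the comparison is at equal rate.

**Theorem 3.** *For every lattice of covolume one, $J_L\ge1$, with equality exactly for rotations of $\mathbb Z^d$. Moreover, for a standard normal $Z$,*
$$\tfrac12\log(2\pi e\,G_L)\ \ge\ \mathbb P\big(Z^2>J_L/(4G_L)\big).$$
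*Hence $J_L\to\infty$ along any sequence for which $G_L$ tends to the Shannon value $1/(2\pi e)$.*

*Proof.* Put $n_v=v/|v|$. The facet of $v$ is symmetric about $v/2$, so the divergence theorem gives $\sum\omega_vn_vn_v^\top=I$. For linearly independent $v_1,\dots,v_d\in L$,
$$|\det(v_1,\dots,v_d)|\ge1\ge|\det(n_{v_1},\dots,n_{v_d})|.$$
Cauchy–Binet then gives $\det\sum\omega_vvv^\top\ge1$, and AM–GM gives $J_L\ge1$. Equality forces an orthogonal basis of $L$ with equal lengths. Clearly $J_{\mathbb Z^d}=1$.

Let $p$ be the $\mathcal N(0,G_LI)$ measure of $V$. Jensen's inequality gives $p\ge(2\pi eG_L)^{-d/2}$. The geometric Brascamp–Lieb inequality [15] bounds the Gaussian measure of the intersection of the slabs $|\langle x,n_v\rangle|\le|v|/2$ by the product of their measures to the powers $\omega_v$. Thus
$$p\le\exp\Big(-\sum_v\omega_v\,\mathbb P\big(Z^2>|v|^2/4G_L\big)\Big).$$
Finish using $\sum\omega_v=d$ and the convexity of $t\mapsto\mathbb P(Z^2>t)$. ∎

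For the root lattices below, the facet vectors are the roots. Values of $G_L$ are from [16].

| Lattice | $J_L$ | Relative GMSE | Relative capacity |
|---|---|---|---|
| $\mathbb Z^d$ | $1$ | 1 | 1 |
| $A_2$ | $2/\sqrt3$ | 0.962 | 0.931 |
| $D_4$ | $\sqrt2$ | 0.919 | 0.841 |
| $E_8$ | $2$ | 0.860 | 0.707 |

Panferov et al. report that higher-dimensional vector quantizers saturate below full capacity. Theorem 3 supplies a mechanism with the same sign. We have not tested whether it explains their measurement.

## 6 Related Work

The empirical laws [1–3] motivate our questions, and the idea of an intrinsic Gaussian measure of capacity is from [1]. The closest theoretical laws are those of Zhang et al. [5], who model quantization as additive or multiplicative error, and Wang and Mahoney [6], who study stochastic rounding of features. Our setting has deterministic rounding of latent weights, whose errors persist between steps and feed back into training.

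Ichikawa et al. [7] analyze high-dimensional STE dynamics for isotropic inputs and scalar grids. Recent convergence results for STE appear in [8]. The convex potential $\Phi$ comes from the mirror-descent view of STE [9]. Oscillation of weights at thresholds is well documented [10].

Our leave-one-out argument follows the approach of El Karoui et al. [11]. Counting pinned blocks by Stein's formula parallels the degrees-of-freedom identity for the Lasso [12]. The decomposition-of-identity method in Theorem 3 is Ball's [15].

## 7 Discussion and Limitations

In this model, capacity is intrinsic to the format, as [1] proposed, and it is given by (2). The dense-equivalent size, however, grows as $(\rho N)^{2/(a+1)}$, which is nearly linear only when $a$ is close to one.

The results concern a linear readout and a stationary diffusion. They do not cover discrete-time SGD, learning-rate schedules, Adam, gradient masks or quantized activations. The format is fixed before $N\to\infty$, so (5) does not describe saturation at high precision and fixed size. Sharp constants are proved only for the family (4), in the two regimes of Theorem 1.

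## Appendix Roadmap

Appendix A fixes notation and states three lemmas. Appendices B and C prove Theorems 1 and 2. Appendix D proves the lemmas.

Constants $C$ may depend on $a,b,\sigma,R,\varepsilon_0$. An event is *overwhelming* if it fails with probability $O(N^{-p})$ for every $p$.

## A Notation and Tools

**The stationary law.** For $\theta\in\mathbb R^N$, write $\Phi(\theta)=\sum_i\Phi(\theta_i)$. Set
$$\theta^*=H^{-1}X^\top y,\qquad B=\lambda H^{-1},\qquad\Psi(\theta)=\Phi(\theta)-\langle\theta^*,\theta\rangle+\tfrac12\theta^\top B\theta.$$
The drift in (3) is $-H\nabla\Psi$, so (3) is a preconditioned Langevin diffusion and $\pi\propto e^{-\Psi/T}$.

Let $\bar q=\mathbb E_\pi Q$, $K=\mathbb E_\pi\nabla^2\Phi$ and $G=XKX^\top$. Here $\nabla^2\Phi$ is a positive semidefinite measure on the walls, and $K$ is block diagonal. Covariances are under $\pi$ unless stated otherwise. We have
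$$\mathbb E_\pi|XQ-y|^2=|X\bar q-y|^2+\mathrm{tr}(H\,\mathrm{Cov}\,Q).\tag{6}$$

**Lemma 1.** *Let $m_i=T^{-1}\mathrm{tr}\,\mathrm{Cov}(Q(\theta_i),\theta_i)$ and $m=\sum_i m_i$.*

*(a) $\mathrm{Cov}\,Q\preceq TK$, and*
$$T\,\mathrm{tr}[G^2(G+\lambda)^{-1}]\le\mathrm{tr}(H\,\mathrm{Cov}\,Q)\le T\,\mathrm{tr}\,G.$$

*(b) $0\le m_i\le d$. The Jacobian of $y\mapsto X\bar q$ is positive semidefinite with trace $m$. For every $r\ge0$,*
$$m\le\mathrm{tr}[G(G+\lambda)^{-1}]\le r+\lambda^{-1}\sum_{j>r}G_{jj}.$$

*(c) Let $\bar\theta$ minimize $\Psi$. Almost surely, as $T\downarrow0$, the blocks $Q(\theta_i)$ converge in law to independent variables. Block $i$ is supported on the codewords attaining $\Phi(\bar\theta_i)$, and the mean vector is $\bar q=\theta^*-B\bar\theta$.*

**Feature coordinates.** For Lemmas 2 and 3, take $k,s,\lambda$ as in Theorem 1 and $0\le T\ll N/k$. Note that $s^2\asymp k^{a-b+1}$. For $v$ with $\Lambda^{1/2}v\in\ell^2$, let
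$$F_v(u)=\tfrac1N\Phi(Su)+\tfrac{\kappa\delta}2u^\top\Lambda^{-1}u-\langle v,u\rangle.$$
At $T=0$, put $f(v)=-\min F_v$, and let $\bar u(v)$ be the minimizer. At $T>0$, put
$$f(v)=\frac TN\log\mathbb E_{u\sim\mathcal N(0,\,T\Lambda/(N\kappa\delta))}\exp\frac{N\langle v,u\rangle-\Phi(Su)}T,$$
and let $\bar u(v)$ be the mean of the corresponding tilted measure.

At $v_0=w/s$, completing the square shows that $Su$ has law $\pi$, or equals $\bar\theta$ if $T=0$. We also write $\mathbb E_\pi$ for the average over $u$. In both cases,
$$\nabla f=\bar u,\qquad0\preceq\nabla^2f\preceq\frac{\Lambda}{\kappa\delta},\qquad\kappa\delta\Lambda^{-1}\bar u=v-\frac{S^\top\bar q}N,\tag{7}$$
where the blocks of $\bar q=\bar q(v)$ lie in $\mathrm{conv}\,\mathcal C$. The upper Hessian bound holds because $f(v)-v^\top\Lambda v/(2\kappa\delta)$ is concave. This follows from partial minimization at $T=0$ and Prékopa's theorem at $T>0$.

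Define
$$u^\circ=\frac{\Lambda(\Lambda+\delta)^{-1}w}{\kappa s},\qquad\|u\|^2=\sum_j\Big(1+\frac\delta{\Lambda_j}\Big)u_j^2,\qquad\mathrm{df}=\sum_j\frac{\Lambda_j}{\Lambda_j+\delta},\qquad\gamma=\frac{\mathrm{df}}{\kappa N}.$$
Let $\|\cdot\|_*$ be the dual norm. Note that $\mathrm{df}\asymp k$.

**Lemma 2.** *For each $\epsilon>0$ there is $\epsilon'>0$ such that, with overwhelming probability, $\big||u^\circ|-1\big|\le\epsilon$ and*
$$\|\bar u(v)-u^\circ\|\le\epsilon\quad\text{whenever }\|v-v_0\|_*\le\epsilon'.$$
*The same holds if the first block is deleted from $\Phi(Su)$.*

By (7), $\|\bar u\|$ has polynomially bounded moments at the Gaussian arguments used below. Lemma 2 therefore also gives convergence in every $L^p$.

Let $f_-$ and $\bar u_-$ refer to the system with the first block deleted. Put $u_0=\bar u_-(v_0)$, $e=u_0/|u_0|$, and
$$\Gamma(z)=\frac N\gamma\Big[f_-\big(v_0-\tfrac zN\big)-f_-(v_0)+\big\langle u_0,\tfrac zN\big\rangle\Big].$$
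This function is convex and nonnegative, with $\Gamma(0)=0$. Let $S_i$ denote the $d$ rows of $S$ in block $i$.

**Lemma 3.** *Let $\xi$ be a standard Gaussian sequence, independent of the deleted-block system.*

*(a) $\mathbb E\Gamma(t\xi)+\mathbb E\Gamma(te)\le Ct^2$ for $|t|=O((N/k)\log N)$. For each column $z$ of $S_1$, also $\mathbb E[(1+|z|^2)\,\mathrm{tr}\nabla^2f(v_0)]\le Ck$.*

*(b) For fixed $t,t'$, we have $\Gamma(t\xi+t'e)\to t^2/2$ in $L^1$.*

## B Proof of Theorem 1

**The bias.** By (7),
$$|X\bar q-y|^2=s^2\kappa^2\delta^2\,\bar u^\top\Lambda^{-1}\bar u.$$
Since $s^2\delta\asymp k^{1-b}$, Lemma 2 lets us replace $\bar u$ by $u^\circ$ at expected cost $o(k^{1-b})$. The resulting expectation is
$$\sum_jj^{-b}\frac{\delta^2}{(\Lambda_j+\delta)^2}\sim A_1k^{1-b}.$$
It remains to compute the variance term in (6).

**Restoring one block.** Write $S_1=ge^\top+Z$ with $g=S_1e$. Then $g$ is standard Gaussian and independent of $\mathcal F=\sigma(w,Z,S_2,S_3,\dots)$. Put
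$$h=S_1u_0=|u_0|g,\qquad\psi_g(q)=\Gamma(Z^\top q+\langle g,q\rangle e)=\Gamma(S_1^\top q).$$
The integrands below have polynomially bounded moments. We may therefore discard the events $|u_0|\notin[\frac12,2]$ and $|g|>\log N$.

Let $Z_l$ be the rows of $Z$, and fix a large constant $C_1$. For integers $1\le r\le\lceil\log N\rceil$ and for $1\le t=O(N/k)$, define the $\mathcal F$-measurable variable
$$Y_{r,t}=t^{-2}\sum_\pm\Big[\Gamma(\pm C_1tre)+\sum_{l\le d}\Gamma(\pm C_1tZ_l)\Big].$$
By convexity, $\psi_g(q)\le t^2Y_{r,t}$ whenever $|g|\le r$ and $|q|\le C_1t/(2\sqrt d)$.

Let $\omega$ be either $\mathrm{tr}(Z\Lambda Z^\top)$ or the squared norm of one column of $Z$. Tilting $Z$ by $\exp(\omega/4)$ has bounded normalizing constant and gives a centered Gaussian of covariance at most $2I$. Convexity and Lemma 3(a) imply
$$\mathbb E\big[\exp(\omega/4)(1+Y_{r,t})\big]\le Cr^2.\tag{8}$$
The walls lie in finitely many hyperplanes. With $p_r=r^{d-1}\exp(-(r-1)^2/2)$, this gives
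$$\mathbb P\big(r-1<|g|\le r,\ \mathrm{dist}(h,\text{walls})\le x\mid\mathcal F\big)\le Cxp_r.\tag{9}$$

**Part (i).** Let $\Omega=S_1\Lambda S_1^\top$, and let $\Sigma_1$ be the limiting covariance of the first block. By Lemma 1(c) and exchangeability, the expected variance term is $(s/N)^2(N/d)\,\mathbb E\,\mathrm{tr}(\Omega\Sigma_1)$. We claim that
$$\gamma^{-1}\mathbb E\,\mathrm{tr}(\Omega\Sigma_1)\longrightarrow\frac{\zeta(a)}6\sum\mu_{cc'}|c-c'|^3=\frac{\zeta(a)\kappa dJ}6.\tag{10}$$

The optimality condition gives $\bar u(v_0)=\bar u_-(v_0-S_1^\top\bar q_1/N)$. Multiplying by $S_1$,
$$\bar\theta_1=h-\gamma\nabla\psi_g(\bar q_1),\qquad\bar q_1\in\partial\Phi(\bar\theta_1).\tag{11}$$

*The response is asymptotically linear.* By Lemma 3(b), the convex function $(q,t')\mapsto\Gamma(S_1^\top q+t'e)$ converges pointwise in probability to $|q|^2/2$. Convexity upgrades this to locally uniform convergence of values and gradients. Since $S_1e$ is tight, the same holds with $Z$ in place of $S_1$. For fixed $r$, therefore,
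$$\sup_{|g|\le r,\ q\in\mathrm{conv}\,\mathcal C}|\nabla\psi_g(q)-q|\to0\quad\text{in probability}.\tag{12}$$
This supremum is $\mathcal F$-measurable, so we can use (12) while integrating over a thin set of $g$.

*Uniform integrability.* Take $\omega=\mathrm{tr}(Z\Lambda Z^\top)$. For $|g|\le r$ we have $\|\Omega\|\le2\omega+2r^2$, and $|\nabla\psi_g|\le Y_{r,1}$ on $\mathrm{conv}\,\mathcal C$. Also $\Sigma_1=0$ unless $\bar\theta_1$ lies on a wall. By (9) and (11), shell $r$ contributes at most
$$Cr^2p_r(1+\omega)Y_{r,1}$$
to $\gamma^{-1}\mathbb E[\mathrm{tr}(\Omega\Sigma_1)\mid\mathcal F]$. By (8), the expectations of these bounds are summable in $r$, uniformly in $N$.

For fixed $r$, $Y_{r,1}$ converges in $L^1$. Indeed, $\Gamma(\pm C_1Z_l)\to C_1^2/2$ in probability, and its mean is at most $\mathbb E\Gamma(C_1\xi)\to C_1^2/2$. The other terms are covered by Lemma 3(b). With (8), this makes $(1+\omega)Y_{r,1}$ uniformly integrable. It suffices to evaluate, in probability, the conditional integral over $|g|\le r$.

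*The integral near a wall.* By (11) and (12), only $h$ within $O(\gamma)$ of a wall contribute. Those within $O(\gamma)$ of a face of dimension at most $d-2$ have measure $O(\gamma^2)$ and can be ignored.

Near the wall between $c$ and $c'$, set $\Delta=c'-c$ and $n=\Delta/|\Delta|$. Write $h=h'+\gamma xn$ with $h'$ on the wall, and write $\bar q_1=c+p\Delta$. The signed distance of $\bar\theta_1$ from the wall is
$$\gamma\big(x-\langle c,n\rangle-p|\Delta|+o(1)\big).$$
It is zero if $0<p<1$, nonpositive if $p=0$, and nonnegative if $p=1$. Thus, up to $o(1)$, $p$ equals $(x-\langle c,n\rangle)/|\Delta|$ clipped to $[0,1]$. Since $\Sigma_1=p(1-p)\Delta\Delta^\top$, integration across the wall gives
$$(1+o(1))\,\frac{\gamma|\Delta|}6\,\Delta\Delta^\top.$$

Finally, $\mathbb E|\Lambda^{1/2}u^\circ|^2\le C/s^2\to0$, so $|\Lambda^{1/2}e|\to0$ in probability. Hence $\Omega=Z\Lambda Z^\top+o_{\mathbb P}(1)$ uniformly on $|g|\le r$, and $\mathbb EZ\Lambda Z^\top\to\zeta(a)I$. Integrate along the walls, use $|u_0|\to1$, and let $r\to\infty$. This proves (10).

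The expected variance term is therefore
$$(1+o(1))\frac{\zeta(a)s^2J\,\mathrm{df}}{6N^2}\sim\frac{A_2k^{a-b+2}}{(\rho N)^2}.$$

**Part (ii).** We show that, uniformly over the columns $z$ of $S_1$,
$$\mathbb E\,z^\top K_1z=\kappa d+o(1).\tag{13}$$
This gives $\mathbb EG_{jj}=(1+o(1))\lambda\Lambda_j/\delta$ uniformly in $j$, so $T\,\mathbb E\,\mathrm{tr}\,G\sim\zeta(a)T\lambda k^a$. The two bounds in Lemma 1(a) differ by $T\lambda\,\mathrm{tr}[G(G+\lambda)^{-1}]$. By Lemma 1(b) with $r=k$, this has expectation $O(T\lambda k)$. Since $a>1$, part (ii) follows.

*Localization.* Put $\tau=\sqrt{T\gamma}$ and $t=\sqrt{T/\gamma}$. Then $\tau\to0$ and $\tau/T\to0$. Under the deleted-block measure on $u$,
$$\mathbb E_-\exp\big(-\langle q,S_1u-h\rangle/T\big)=\exp\big(\gamma\psi_g(q)/T\big).$$
Restoring the block tilts this measure by $\exp(-\Phi(S_1u)/T)$, and $\Phi$ is Lipschitz. Applying Jensen's inequality to the normalizer, on $|g|\le r$ we obtain
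$$\mathbb E_\pi\exp\frac{|\theta_1-h|}\tau\le\Big(\mathbb E_-\exp\frac{Ct|S_1u-h|}T\Big)^2\le C\exp(2Y_{r,t}).$$
It follows that $\mathbb E_\pi|\theta_1-h|\le C\tau(1+Y_{r,t})$ and
$$\mathrm{tr}\,\mathrm{Cov}\,Q(\theta_1)\le C\min\big\{1,\ \exp(2Y_{r,t}-\mathrm{dist}(h,\text{walls})/\tau)\big\}.$$
Summing over shells with (8) and (9),
$$\mathbb E\Big[(1+|z|^2)\big(\mathbb E_\pi|\theta_1-h|+\mathrm{tr}\,\mathrm{Cov}\,Q(\theta_1)\big)\Big]\le C\tau.\tag{14}$$

*The norm of $u$.* Since $\mathrm{Cov}\,u=(T/N)\nabla^2f$, Lemma 3(a) gives
$$\mathbb E[(1+|z|^2)\,\mathrm{tr}\,\mathrm{Cov}\,u]\le CT\gamma.\tag{15}$$
In particular, $u-u^\circ\to0$ in $L^2$.

By Lemma 2, for a small constant $\epsilon$ we have $f(v_0-\epsilon u^\circ)-f(v_0)\le-0.95\epsilon$ with overwhelming probability. Chernoff's bound then gives probability at most $\exp(-0.05\epsilon N/T)$ to $\langle u^\circ,u\rangle\le0.9$. So $|u|\ge\frac12$ overwhelmingly.

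Given $Su$, the vector $u$ is Gaussian, with covariance $T\Lambda/(N\kappa\delta)$ minus an operator of rank $N$. Thus all negative moments of $|u|$ are polynomially bounded, and we may discard $|u|<\frac12$ in the estimates below.

*Integration by parts.* Let $z$ be column $j$, and put $U=\langle z,Q(S_1u)\rangle$. Primes denote a second independent sample of $u$. Gaussian integration by parts in $S_1$, with the field $\mathbb E_\pi[Uzu^\top/|u|^2]$, gives
$$\begin{aligned}\mathbb E\,z^\top K_1z={}&\mathbb E\,\mathbb E_\pi\frac{U\langle z,\theta_1\rangle}{|u|^2}-(d+1)\,\mathbb E\,\mathbb E_\pi\frac{Uu_j}{|u|^2}+\frac{\mathbb E\,\mathrm{Var}_\pi U}T\\&+\frac1{2T}\,\mathbb E\,\mathbb E_\pi\Big[UU'\Big\langle\frac u{|u|^2}-\frac{u'}{|u'|^2},\,u-u'\Big\rangle\Big].\end{aligned}$$
The left side comes from differentiating $Q$, and the second term on the right from differentiating $z$. The last two terms come from the Gibbs weight, after symmetrizing in $u,u'$.

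The last inner product is at most $|u-u'|^2/(|u||u'|)$ in absolute value, so the fourth term is $O(\gamma)$ by (15). The third is $O(\tau/T)$ by (14). The second vanishes because $\max_j\mathbb E(u_j^\circ)^2\to0$.

In the first term, (14) lets us replace $\theta_1$ by $g$, and we may replace $|u|$ by one. Given $g$, the column $z$ is asymptotically standard Gaussian, because the $j$th coordinate of $e$ tends to zero. The limit is $\mathbb E\langle g,Q(g)\rangle=\kappa d$, which proves (13). ∎

## C Proof of Theorem 2

Here $\lesssim$ and $\gtrsim$ hide constants and powers of $\log N$. Set
$$k=\big\lfloor\min\{N^{2/(a+1)},\,D^{1/(a+b-1)}\}\big\rfloor,$$
so that $k^{1-b}\asymp N^{-\alpha}+D^{-\beta}$.

**Upper bound.** Use (4) and $T=Nk^{-a}\log N$. Then $k/N\ll T\ll N/k$ and $T\lambda\asymp k^{1-a-b}\log N$, so the data constraint holds. Theorem 1(ii) gives $\mathcal L\lesssim k^{1-b}$.

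**Lower bound.** Fix any admissible $s,\lambda,T$. We may assume $\mathcal L\le c_0k^{1-b}$ for a small constant $c_0$. By the choice of $k$, it suffices to prove
$$\mathcal L\gtrsim T\lambda k^a\qquad\text{and}\qquad\mathcal L\gtrsim k^{a-b+2}/N^2.\tag{16}$$

*Step 1: consequences of small loss.* Lemma 1(b), Stein's formula and Cauchy–Schwarz give
$$\mathbb Em\ge\sum_{j\le k}j^b\,\mathbb E[(X\bar q)_jy_j]\ge k-(\mathcal Lk^{b+1})^{1/2}\ge\tfrac34k.$$
Let $\hat w=\frac sNS^\top\bar q$, and let $P$ project onto the first $k$ modes. The entries of $\bar q$ are bounded, so $\mathbb E|P\hat w|^2\le Cs^2$. Also $\mathbb E|P(\hat w-w)|^2\le k^a\mathcal L$, while $\mathbb E|Pw|^2\asymp k^{a-b+1}$. Hence $s^2\gtrsim k^{a-b+1}$.

*Step 2: a good event for $S$.* Let $\Xi=\mathrm{Cov}_w(\theta^*)^{-1}\theta^*$ and $\varsigma^2=s^2N^{b-a-1}$. There is an event $\mathcal G$, of probability at least $1-N^{-2}$, on which:

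- the first $\lceil C\log N\rceil$ columns of every $S_i$ have smallest singular value at least one;
- $\sum_{j>r}\Lambda_jS_{lj}^2\lesssim(r+1)^{1-a}$ for every row $l$ and for $r\in\{0,k/4\}$;
- every coordinate of $\Xi$ has variance $\lesssim\varsigma^2$ given $S$.

The first two statements are Gaussian tail bounds. For the third, put $H_1=S\Lambda S^\top$ and $H_2=S\,\mathrm{diag}(j^{-a-b})S^\top$. The variance of $\Xi_l$ is $(s/N)^2$ times the squared norm of column $l$ of $H_2^{-1/2}H_1$.

Split $H_1$ at mode $2N$. The head contributes at most $\sum_{j\le2N}j^{b-a}S_{lj}^2\lesssim N^{b-a+1}$, since $H_2^{-1/2}S\,\mathrm{diag}(j^{-(a+b)/2})$ has norm one. Standard Gaussian singular-value bounds show that the tail has norm $O(N^{1-a})$ and that $H_2\succeq C^{-1}N^{1-a-b}I$. The tail therefore also contributes $O(N^{b-a+1})$.

On $\mathcal G$, the first two statements give
$$\|G\|\gtrsim(s/N)^2\,\mathrm{tr}\,K,\qquad\sum_{j>k/4}G_{jj}\lesssim k^{1-a}\|G\|.\tag{17}$$
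Since $m\le N$, we also have $\mathbb E[m;\mathcal G]\ge k/2$.

*Step 3: the data term.* Lemma 1(b) with $r=k/4$, together with (17), gives $\mathbb E\|G\|\gtrsim\lambda k^a$. By Lemma 1(a) and Jensen's inequality,
$$\mathcal L\ge T\,\mathbb E\frac{\|G\|^2}{\|G\|+\lambda}\gtrsim T\lambda k^a.$$

*Step 4: weight fluctuations cannot cancel.* Put $V_i=\mathrm{tr}\,\mathrm{Cov}\,Q(\theta_i)$ and $V=\sum_iV_i$. Lemma 1(a) gives $V\le T\,\mathrm{tr}\,K$.

A log-concave perturbation of a Gaussian with covariance at most $\tau^2I$ satisfies $\mathbb E|\phi-\mathbb E\phi|\le C\tau\,\mathbb E|\nabla\phi|$ [14]. By Prékopa's theorem, this applies to the marginal of $\theta_i$ with $\tau^2=T\|H_{ii}\|/\lambda$. Taking $\phi$ to be each coordinate of $Q$ gives, on $\mathcal G$,
$$V\lesssim(s/N)\sqrt{T/\lambda}\;\mathrm{tr}\,K.$$
Combining both bounds with (17),
$$\mathrm{tr}(H\,\mathrm{Cov}\,Q)\ge\tfrac12\min\{T\|G\|,\ T\|G\|^2/\lambda\}\gtrsim(s/N)^2\min\{V,V^2\}.$$
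Thus $\mathcal L\gtrsim(s/N)^2\mathcal U$, where $\mathcal U=\mathbb E[\min\{V,V^2\};\mathcal G]$.

*Step 5: learning forces fluctuations.* Put $p_{ic}=\pi(Q(\theta_i)=c)$. Choose a smooth $\chi:[0,1]\to[0,1]$ that is zero below $2/3$ and one above $3/4$. Define a bounded vector field of $\theta^*$ by
$$\phi_i=\sum_c\chi(p_{ic})(\bar q_i-c).$$
At most one term is nonzero. Since $V_i\ge C^{-1}(1-\max_cp_{ic})$, we have $|\phi_i|\le CV_i$. Differentiating the Gibbs averages gives
$$\mathrm{div}_i\phi_i=\sum_c\Big[\chi(p_{ic})m_i+\frac{\chi'(p_{ic})}T\mathrm{Cov}\big(\mathbf 1_{Q(\theta_i)=c},\langle\bar q_i-c,\theta_i\rangle\big)\Big].$$

To bound the covariance, let $R_c=\Phi(\theta_i)-\langle c,\theta_i\rangle+o_c\ge0$ and $\bar R=\sum_cp_{ic}R_c$. Then $\mathbb E_\pi\bar R=Tm_i\le Td$ and $R_c\le\bar R/p_{ic}$. Moreover, $\langle\bar q_i-c,\theta_i\rangle$ equals $R_c-\bar R$ plus a constant. So the covariance is at most $3Td$ in absolute value when $p_{ic}\ge2/3$.

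If some $p_{ic}\ge3/4$, then $\mathrm{div}_i\phi_i=m_i$. Otherwise both quantities are bounded and $V_i\ge C^{-1}$. Therefore $m\le\mathrm{div}\,\phi+CV$. Given $S$, Stein's formula says $\mathbb E\,\mathrm{div}\,\phi=\mathbb E\langle\Xi,\phi\rangle$. Hence
$$k/2\le C\,\mathbb E\big[(1+\|\Xi\|_\infty)V;\mathcal G\big]\lesssim(1+\varsigma)(\mathcal U+\sqrt{\mathcal U}).$$
For the last step, $\|\Xi\|_\infty\lesssim\varsigma$ overwhelmingly. On the exceptional event, use Cauchy–Schwarz and $V^2\le CN\min\{V,V^2\}$.

It follows that $\mathcal U\gtrsim k/(1+\varsigma)^2$. By Steps 1 and 4,
$$\mathcal L\gtrsim\frac k{N^2}\min\{s^2,N^{a-b+1}\}\gtrsim\frac{k^{a-b+2}}{N^2}.$$
This proves (16). ∎

## D Supporting Lemmas

**Proof of Lemma 1.** Put $\Sigma=\mathrm{Cov}(\theta)/T$. Integration by parts gives $\mathrm{Cov}(\nabla\Psi,\theta)=TI$ and $\mathrm{Cov}(\nabla\Psi)=T(K+B)$. Since $Q=\nabla\Psi+\theta^*-B\theta$,
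$$\mathrm{Cov}(Q,\theta)=T(I-B\Sigma),\qquad\mathrm{Cov}\,Q=T(K-B+B\Sigma B).$$
The Cramér–Rao and Brascamp–Lieb variance inequalities give $(K+B)^{-1}\preceq\Sigma\preceq B^{-1}$. Therefore
$$TK(K+B)^{-1}K\preceq\mathrm{Cov}\,Q\preceq TK,\qquad m\le\mathrm{tr}[K(K+B)^{-1}].$$
Conjugate by $H^{1/2}$, and note that $H^{1/2}KH^{1/2}$ and $G$ have the same nonzero spectrum. This proves (a) and the first inequality displayed in (b). The second holds because $G(G+\lambda)^{-1}$ is dominated by both $I$ and $G/\lambda$.

The Jacobian in (b) is $XH^{-1}(H-\lambda\Sigma)H^{-1}X^\top\succeq0$, with trace $m$. The marginal of $\theta_i$ is proportional to $\exp(-(\Phi+U)/T)$ for a convex $U$, by Prékopa's theorem. The traces of $\mathrm{Cov}(\nabla\Phi,\theta_i)$ and $\mathrm{Cov}(\nabla U,\theta_i)$ are nonnegative and sum to $Td$. So $0\le m_i\le d$.

For (c), let $\mathcal C_i$ be the codewords attaining $\Phi(\bar\theta_i)$, and let $E_i$ be the span of their differences. For fixed $(\mathcal C_i)$, the vector $\bar\theta$ lies in an affine space of codimension $\sum\dim E_i$. Since $\theta^*=\bar q+B\bar\theta$ has a density given $S$, a dimension count shows that each $\bar q_i$ almost surely lies in the relative interior of $\mathrm{conv}\,\mathcal C_i$.

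Substitute $\theta=\bar\theta+Tx+\sqrt T\,x'$, with $x\in\bigoplus E_i$ and $x'$ orthogonal to that space. Then
$$\frac{\Psi(\theta)-\Psi(\bar\theta)}T\longrightarrow\sum_i\max_{c\in\mathcal C_i}\langle c-\bar q_i,x_i\rangle+\tfrac12x'^\top Bx'.$$
The left side is bounded below by a positive multiple of $|x|+|x'|^2$, so dominated convergence applies. In the limit the $x_i$ are independent, and $Q(\theta_i)$ is the maximizing codeword. Integration by parts in $x_i$ shows that its mean is $\bar q_i$. ∎

**Proof of Lemma 2.** Let $P_>$ project onto modes $j>k$. The quantities $|u^\circ|^2$, $\|u^\circ\|^2$ and $|P_>u^\circ|^2$ are weighted chi-squared sums with means $1$, $\Theta(1)$ and $\Theta(1)$. Their weights are polynomially small in $N$, so they concentrate overwhelmingly.

Let $\phi(t)=\mathbb E\Phi(tg)/d$. This function is convex and $\phi'(1)=\kappa$. Maurer's inequality [17] bounds the Rademacher complexity of Lipschitz functions of the $S_iu$ by a constant times that of their coordinates. With symmetrization, it gives
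$$\mathbb E\sup_{\|u\|\le C}\big|\Phi(Su)/N-\phi(|u|)\big|\le C\,\mathbb E\|\xi\|_*/\sqrt N\le C\sqrt{k/N}.$$
The supremum is $C/\sqrt N$-Lipschitz in $S$, so it is overwhelmingly smaller than any fixed tolerance. Deleting one block changes the mean by $O(1/N)$.

Take $T=0$, and write $u=u^\circ+p$ with $\|p\|=\epsilon\le\frac12$. Let $p_\perp$ be the component of $p$ orthogonal to $u^\circ$. We use
$$v_0=\kappa(I+\delta\Lambda^{-1})u^\circ,\qquad\phi(t)\ge\phi(1)+\kappa(t-1),\qquad|u|-\frac{\langle u^\circ,u\rangle}{|u^\circ|}\ge\frac{|p_\perp|^2}4.$$
If all concentration errors and $\|v-v_0\|_*$ are at most $2\epsilon'$, these give
$$F_v(u)-F_v(u^\circ)\ge\tfrac\kappa4|p_\perp|^2+\tfrac{\kappa\delta}2p^\top\Lambda^{-1}p-C\epsilon'.$$
Because $|P_>u^\circ|\ge C^{-1}$, we have $|p|\le C(|p_\perp|+|P_>p|)$. Also $|P_>p|^2\le\delta p^\top\Lambda^{-1}p$. The right side is thus at least $\epsilon^2/C-C\epsilon'$, which is positive for small $\epsilon'$. Convexity places the minimizer within $\epsilon$ of $u^\circ$.

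For $T>0$, write $f_T$ and $f_0$ for the two versions of $f$. Replacing $\Phi$ by its supporting linear function at the minimizer gives $f_T\le f_0$. Apply the Gibbs variational principle to the Gaussian centered at that minimizer with covariance $\frac T{\kappa N}\Lambda(\Lambda+\delta)^{-1}$. With overwhelming probability, uniformly in $v$,
$$f_0-f_T\le C\sqrt{Tk/N}+\frac T{2N}\sum_j\log(1+\Lambda_j/\delta)=o(1).$$
For $\|v-v_0\|_*\le\epsilon'$ and $\|z\|_*=\epsilon'$, convexity and the $T=0$ case give
$$\langle\nabla f_T(v),z\rangle\le f_0(v+z)-f_0(v)+o(1)\le\langle u^\circ,z\rangle+\epsilon\epsilon'+o(1).$$
Hence $\|\nabla f_T(v)-u^\circ\|\le2\epsilon$, and $\epsilon$ was arbitrary. ∎

**Proof of Lemma 3.** By (7),
$$\Gamma(z)\le\frac{z^\top\Lambda z}{2\delta\,\mathrm{df}}.\tag{18}$$
For a finite set $I$ of modes, put $v_t=v_0-t\xi_I/N$ and $\tau_I=\sum_{j\in I}\partial_j\bar u_{-,j}$. Stein's formula in $\xi$ gives
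$$\mathbb E_\xi\Gamma(t\xi_I)=\frac\kappa{\mathrm{df}}\int_0^tx\,\mathbb E_\xi\tau_I(v_x)\,dx.\tag{19}$$
The coordinates $v_{t,j}$, $j\in I$, are independent Gaussians of variance $\sigma_j^2=j^{a-b}/s^2+t^2/N^2$. Stein's formula in these coordinates gives
$$\mathbb E\tau_I(v_t)=\mathbb E\sum_{j\in I}\frac{\bar u_{-,j}(v_t)\,v_{t,j}}{\sigma_j^2}.\tag{20}$$
For the stated range of $t$, overwhelmingly $\|v_t-v_0\|_*^2\le Ct^2k/N^2\to0$, so Lemma 2 applies.

For $\epsilon\in(0,1]$, split the modes into a head $j\le\epsilon k$, a tail $j>k/\epsilon$, and the middle.

*Head and tail.* For the head, Cauchy–Schwarz bounds (20) by
$$C\Big(\sum_{j\le\epsilon k}\sigma_j^{-2}\Big)^{1/2}\le Ck\,\epsilon^{(b-a+1)/2}.$$
With (18) and (19), this yields
$$\mathbb E\Gamma(t\xi_{\rm head})\le Ct^2\epsilon^{(b-a+1)/2},\qquad\mathbb E\Gamma(t\xi_{\rm tail})\le Ct^2\epsilon^{a-1}.\tag{21}$$
For a vector $n$ with $|n|\le1$, supported on any set $I$, monotonicity along rays and Jensen's inequality give
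$$\Gamma(tn)\,\mathbb P(\xi_1\ge1)\le\mathbb E_\xi\Gamma(t\xi_I).\tag{22}$$
Taking $\epsilon=1$ proves the first statement of (a). For the second, apply (20) to the full system conditionally on $S$, with $t=0$ and $I=[1,k]$. Use Hölder's inequality for the weight $1+|z|^2$, and (7) for the tail.

By (18), the non-head part $e'$ of $e$ satisfies $\Gamma(te')\le C_\epsilon t^2/k$. The head part is controlled by (21) and (22). Convexity then gives $\Gamma(te)\to0$ in $L^1$ for fixed $t$.

*Middle.* Let $I$ be the middle and let $t$ be bounded. Here $\sigma_j^2\asymp_\epsilon1/k$, and the $I\times I$ block of $\nabla\bar u_-$ has norm at most $C_\epsilon$.

The second-order Stein identity [13] states that, for a standard Gaussian $g$ and a Lipschitz field $\phi$,
$$\mathbb E\big(\langle g,\phi(g)\rangle-\mathrm{div}\,\phi(g)\big)^2=\mathbb E|\phi|^2+\mathbb E\,\mathrm{tr}[(\nabla\phi)^2].$$
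It shows that $\tau_I(v_t)$ differs from the sum in (20) by $O_\epsilon(\sqrt k)$ in $L^2$. By Lemma 2, replacing $\bar u_-$ by $u^\circ$ in that sum costs $o(k)$ in $L^1$. The resulting terms are independent with bounded variance. Thus, uniformly for bounded $t$,
$$\tau_I(v_t)=\frac1\kappa\sum_{j\in I}\frac{\Lambda_j}{\Lambda_j+\delta}+o(k)\quad\text{in }L^1.$$

The gradient of $\xi_I\mapsto\Gamma(t\xi_I)$ has norm at most $C_\epsilon t^2|\xi_I|/k$. The Gaussian Poincaré inequality bounds its conditional variance by $O_\epsilon(1/k)$. With (19), this gives $\Gamma(t\xi_I)\to(1-o_\epsilon(1))\,t^2/2$ in $L^1$, where $o_\epsilon(1)\to0$ as $\epsilon\to0$.

*Combination.* Put $z=t\xi_I$ and $z'=t(\xi-\xi_I)+t'e$. For $0<\vartheta<1$, convexity gives
$$(1+\vartheta)\Gamma\Big(\frac z{1+\vartheta}\Big)-\vartheta\,\Gamma\Big(\!-\frac{z'}\vartheta\Big)\le\Gamma(z+z')\le(1-\vartheta)\Gamma\Big(\frac z{1-\vartheta}\Big)+\vartheta\,\Gamma\Big(\frac{z'}\vartheta\Big).$$
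Let $N\to\infty$, then $\epsilon\to0$, then $\vartheta\to0$. This proves (b). ∎
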